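\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\parskip=\smallskipamount

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\bW}{\boldsymbol{W}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\bef}{\boldsymbol{f}}
\newcommand{\bh}{\boldsymbol{h}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\re}{\operatorname{Re}}

\title[Representer Theorems for Localised Learning]{A Short Proof of the
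Representer Theorems for Localised Regularised and Multiview Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of the representer theorem of A.~Gheondea and C.~Tilki,
\textit{Journal of Machine Learning Research}, \textbf{25}(2024) 1--47, for
G\^ateaux differentiable, possibly nonconvex, loss functions on Hilbert spaces of
arbitrary dimension, including the equations for the coefficients. The proof
moves the minimiser towards one kernel expansion and expands one square. The same
three line lemma gives their finite dimensional theorem, so one argument replaces
two, and it also covers locally Lipschitz loss functions. An example shows that,
in infinite dimensions, H\"older continuity of the loss functions is not enough.
\end{abstract}

\keywords{representer theorem, operator valued kernels, multiview learning,
nonconvex loss functions}
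\subjclass[2020]{Primary 68T05; Secondary 46E22}

\maketitle

\section{Introduction}

A representer theorem says that the minimisers of a regularised learning map are
sums of kernel terms, one for each input point. The scalar theory goes back to
\cite{KW} and has its standard form in \cite{SHS}. Vector valued versions appear in
\cite{MP} and, for semisupervised and multiview learning, in \cite{MBM}. When the
functions take values in infinite dimensional spaces, these sums may form a
subspace that is not closed, and the classical orthogonal projection argument
places the minimiser only in its closure.

This difficulty is pointed out by Gheondea and Tilki \cite[Remark~2.14]{GT}; we use
the numbering of the arXiv version. They let the spaces and the loss functions
vary with the input point and prove two principal results, by separate methods.
Their Theorem~2.11 treats continuous loss functions in finite dimensions, by
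projection. Their main result, Theorem~3.7, treats G\^ateaux differentiable loss
functions in any dimension, by calculating the gradient of the learning map through
the sampling operators and their adjoints, setting it to zero, and solving for the
minimiser. This second method is classical too: see \cite{PG} and, for least
squares with operator valued kernels, \cite[Theorem~3]{MBM} and
\cite[Appendix~B]{Kadri}.

In this article we choose the coefficients first. They define a kernel expansion,
and we move the minimiser a little towards it. The regularisation term then pays for
the change in the other terms and leaves a surplus proportional to the squared
distance to the expansion, so this distance is zero. Of the kernel we use only the
reproducing property, and of differentiability only the definition. Since an
inequality along one segment suffices, the same argument works when there is no
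gradient, and only the choice of the coefficients changes.

The ingredients have precedents. Writing down a candidate and expanding the learning
map around it is how least squares are treated in \cite{MP}. The choice of
coefficients in the finite dimensional case is the projection of \cite{SHS}, and in
the Lipschitz case it is borrowed from the nearest point proof of the separation
theorem. For nonsmooth convex loss functions, representer theorems have been obtained
by subdifferential calculus in \cite{DeVito} and by duality in \cite{Brouard}; see
also \cite{Laforgue}. Our contribution is the reduction of these cases to one
elementary inequality.

The article is organised as follows. Section~\ref{s:problem} fixes the notation and
proves Lemma~\ref{l:key}, followed by the finite dimensional theorem. The main theorem
is proved in Subsection~\ref{ss:gateaux}, from that lemma alone.
Subsections~\ref{ss:lipschitz} and~\ref{ss:power} are complements, not needed for the
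two theorems, on how far differentiability can be relaxed.

\section{The Localised Learning Problem}\label{s:problem}

\subsection{Kernels and the Learning Map.}
Unless stated otherwise, the scalar field is either $\RR$ or $\CC$. Let $X$ be a
nonempty set and let $\{\cW_x\}_{x\in X}$ and $\{\cY_x\}_{x\in X}$ be families of
Hilbert spaces. Let $\cH_K$ be a Hilbert space of maps $x\mapsto f(x)\in\cW_x$ with
reproducing kernel $K$. That is, the operators $K(x',x)\colon\cW_x\to\cW_{x'}$ are
bounded, $K_xw:=K(\cdot,x)w$ belongs to $\cH_K$, and
\begin{equation*}
\langle f,K_xw\rangle=\langle f(x),w\rangle,\qquad f\in\cH_K,\ x\in X,\ w\in\cW_x.
\end{equation*}

Fix $l\geq1$ labeled and $u\geq0$ unlabeled input points $x_1,\ldots,x_{l+u}$, and
put $\bW:=\bigoplus_{j=1}^{l+u}\cW_{x_j}$. The samples of $f,h\in\cH_K$ are denoted by
bold letters, $\bef:=(f(x_j))_j$ and $\bh:=(h(x_j))_j$ in $\bW$. The \emph{kernel
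expansions} are the functions
\begin{equation*}
f_{\ba}:=\sum_{j=1}^{l+u}K_{x_j}a_j,\qquad \ba=(a_j)_j\in\bW,
\end{equation*}
and they form a subspace $\cH_{K,\bx}$ of $\cH_K$. Summing the reproducing property
over $j$ gives
\begin{equation}\label{e:rep}
\langle h,f_{\ba}\rangle=\langle\bh,\ba\rangle,\qquad h\in\cH_K,\ \ba\in\bW.
\end{equation}

For $j=1,\ldots,l$ we are given a label $y_j\in\cY_{x_j}$, a bounded operator
$C_{x_j}\colon\cW_{x_j}\to\cY_{x_j}$, and a loss function
$V_{x_j}(y_j,\cdot)\colon\cY_{x_j}\to\RR$. We are also given a bounded selfadjoint
positive semidefinite operator $M=[M_{i,k}]$ on $\bW$ and parameters $\gamma_A>0$,
$\gamma_I\geq0$. The learning map of \cite{GT} is
\begin{equation*}
\cI(f):=\Phi(\bef)+\gamma_A\|f\|^2,\qquad f\in\cH_K,
\end{equation*}
where
\begin{equation*}
\Phi(\bw):=\frac1l\sum_{j=1}^{l}V_{x_j}(y_j,C_{x_j}w_j)
+\gamma_I\langle\bw,M\bw\rangle,\qquad\bw\in\bW.
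\end{equation*}

\subsection{Moving Towards a Kernel Expansion.}
The following lemma tests a proposed choice of coefficients.

\begin{lemma}\label{l:key}
Let $f$ be a minimiser of $\cI$, let $\ba\in\bW$, and put $h:=f-f_{\ba}$. If
\begin{equation}\label{e:test}
\Phi(\bef-t\bh)-\Phi(\bef)\leq 2\gamma_At\re\langle\bh,\ba\rangle+o(t)
\quad\text{as }t\downarrow0,
\end{equation}
then $f=f_{\ba}$.
\end{lemma}

\begin{proof}
By \eqref{e:rep} we have $\langle h,f\rangle=\langle\bh,\ba\rangle+\|h\|^2$, hence
\begin{equation*}
\|f-th\|^2-\|f\|^2=-2t\re\langle\bh,\ba\rangle-(2t-t^2)\|h\|^2.
\end{equation*}
Multiplying by $\gamma_A$ and adding \eqref{e:test} gives
$0\leq\cI(f-th)-\cI(f)\leq-2\gamma_At\|h\|^2+o(t)$, so $h=0$.
\end{proof}

\subsection{The Finite Dimensional Representer Theorem.}
The first choice of coefficients makes $\bh$ vanish. It gives Proposition~2.10 and
Theorem~2.11 of \cite{GT}.

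\begin{theorem}\label{t:finite}
\emph{(a)} If $\cH_{K,\bx}$ is closed, then every minimiser of $\cI$ is a kernel
expansion.

\emph{(b)} If $\cW_{x_1},\ldots,\cW_{x_{l+u}}$ are finite dimensional and the loss
functions are continuous and bounded from below, then $\cI$ has a minimiser, and every
minimiser is a kernel expansion.
\end{theorem}

\begin{proof}
(a) Given $f\in\cH_K$, let $f_{\ba}$ be its orthogonal projection onto $\cH_{K,\bx}$
and let $h=f-f_{\ba}$. By \eqref{e:rep}, $\bh$ is orthogonal to all of $\bW$, so
$\bh=0$. Thus \eqref{e:test} holds trivially and, if $f$ is a minimiser, $f=f_{\ba}$.

(b) The space $\cH_{K,\bx}$ is finite dimensional, so (a) applies. The projection
keeps the samples and does not increase the norm, so it does not increase $\cI$. It
therefore suffices to minimise $\cI$ on $\cH_{K,\bx}$. There $\cI$ is continuous and
tends to $+\infty$ with $\|f\|$, so it attains its minimum.
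\end{proof}

\section{Loss Functions on Infinite Dimensional Spaces}

\subsection{The Representer Theorem for Differentiable Loss Functions.}
\label{ss:gateaux}
In this subsection all spaces are real, of arbitrary dimension. A real function $F$
on a Hilbert space is \emph{G\^ateaux differentiable} at $z$, with \emph{gradient}
the vector $g$, if for each fixed vector $w$
\begin{equation}\label{e:gateaux}
F(z+tw)=F(z)+t\langle w,g\rangle+o(t)\quad\text{as }t\to0.
\end{equation}
We now come to the main result, Theorem~3.7 of \cite{GT}.

\begin{theorem}\label{t:main}
Let $f$ be a minimiser of $\cI$. Assume that, for $i=1,\ldots,l$, the loss function
$V_{x_i}(y_i,\cdot)$ is G\^ateaux differentiable at $C_{x_i}f(x_i)$, with gradient
$g_i$. Then $f=\sum_{j=1}^{l+u}K_{x_j}a_j$ for some vectors $a_j\in\cW_{x_j}$ that
satisfy
\begin{align}
2l\gamma_Aa_i+2l\gamma_I\sum_{j,k=1}^{l+u}M_{i,k}K(x_k,x_j)a_j
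&=-C_{x_i}^*g_i, && 1\leq i\leq l,\label{e:sys1}\\
\gamma_Aa_i+\gamma_I\sum_{j,k=1}^{l+u}M_{i,k}K(x_k,x_j)a_j
&=0, && l<i\leq l+u.\label{e:sys2}
\end{align}
\end{theorem}

\begin{proof}
Put $\bv:=(-C_{x_1}^*g_1,\ldots,-C_{x_l}^*g_l,0,\ldots,0)\in\bW$ and define $\ba$ by
\begin{equation}\label{e:a}
2l\gamma_A\ba+2l\gamma_IM\bef=\bv.
\end{equation}
Let $h=f-f_{\ba}$. By \eqref{e:gateaux} and $M=M^*$,
\begin{align*}
\Phi(\bef-t\bh)-\Phi(\bef)
&=-\frac tl\sum_{i=1}^l\langle C_{x_i}h(x_i),g_i\rangle
-2\gamma_It\langle\bh,M\bef\rangle+o(t)\\
&=2\gamma_At\langle\bh,\ba\rangle+o(t),
\end{align*}
so $f=f_{\ba}$ by Lemma~\ref{l:key}. In particular $f(x_k)=\sum_jK(x_k,x_j)a_j$,
and the components of \eqref{e:a} are \eqref{e:sys1} and \eqref{e:sys2}.
\end{proof}

\begin{remark}
In \cite{GT} the vector $g_i$ is written as the $i$th component of the gradient of
$(z_j)_j\mapsto\sum_jV_{x_j}(y_j,z_j)$, which is the same vector. Also, the statement
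there has $M_{i,j}K(x_i,x_j)$ under the double sum. This is a misprint: the last display
of its proof and \cite[Remark~3.8]{GT} agree with \eqref{e:sys1} and \eqref{e:sys2}.
\end{remark}

\begin{remark}
Theorem~\ref{t:main} is a first order condition, however it is proved, and in hindsight
$2\gamma_Ah$ is the gradient of $\cI$ at $f$. The saving is that this gradient never has
to be shown to exist, calculated, or converted back into coefficients. Accordingly, we
do not use the chain rule, the subdifferential form of Fermat's rule, the product rule,
or the comparison of Fr\'echet and G\^ateaux derivatives, which are Theorems~3.1, 3.3,
3.4, and~3.6 of \cite{GT}. Nor do we use the adjoints of the sampling operators, or even
the completeness of $\cH_K$.

The proof applies unchanged to local minimisers. Moreover, it needs only the inequality
$\leq$ in \eqref{e:gateaux}, for $t\downarrow0$. Hence it covers minima of finitely many
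differentiable functions, such as the truncated loss $\min\{\|y-z\|^2,1\}$, with $g_i$
the gradient of any one of them that attains the minimum at $C_{x_i}f(x_i)$.
\end{remark}

\subsection{Locally Lipschitz Loss Functions.}\label{ss:lipschitz}
A third choice of coefficients requires neither a closed subspace nor a derivative. The
resulting statement can also be reached through Clarke's calculus of generalised
gradients \cite{Clarke}, which Lemma~\ref{l:key} allows us to avoid.

\begin{proposition}\label{p:lipschitz}
If the loss functions are locally Lipschitz, then every minimiser $f$ of $\cI$ is a
kernel expansion $f_{\ba}$. One can take $\|\ba\|\leq L/(2\gamma_A)$, where $L$ is any
Lipschitz constant of $\Phi$ near $\bef$.
\end{proposition}

\begin{proof}
Such an $L$ exists because $M$ and the $C_{x_j}$ are bounded. Put $r:=L/(2\gamma_A)$.
By \eqref{e:rep}, the linear map $\bb\mapsto f_{\bb}$ is continuous for the weak
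topologies, so the convex set $\{f_{\bb}\mid\|\bb\|\leq r\}$ is weakly compact, hence
closed. Let $f_{\ba}$, with $\|\ba\|\leq r$, be its point nearest to $f$, and let
$h=f-f_{\ba}$. Then $\re\langle h,f_{\bb}-f_{\ba}\rangle\leq0$ whenever $\|\bb\|\leq r$.
Using \eqref{e:rep} and maximising over $\bb$, we get
$r\|\bh\|\leq\re\langle\bh,\ba\rangle$. Thus, for small $t>0$,
\begin{equation*}
\Phi(\bef-t\bh)-\Phi(\bef)\leq Lt\|\bh\|\leq2\gamma_At\re\langle\bh,\ba\rangle,
\end{equation*}
and Lemma~\ref{l:key} applies.
\end{proof}

For the convex case we recall two textbook facts, see \cite{BC}. If $F$ is a real valued,
convex, and lower semicontinuous function on a real Hilbert space, then $F$ is locally
Lipschitz, and $F+\gamma\|\cdot\|^2$ has exactly one minimiser for each $\gamma>0$.

\begin{corollary}\label{c:convex}
If the spaces are real and the loss functions are convex and lower semicontinuous, then
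$\cI$ has exactly one minimiser, and it is a kernel expansion.
\end{corollary}

\begin{proof}
Evaluations on $\cH_K$ are continuous, by the reproducing property, so
$f\mapsto\Phi(\bef)$ is convex and lower semicontinuous. The second fact gives the
unique minimiser, and the first allows us to apply Proposition~\ref{p:lipschitz}.
\end{proof}

\begin{remark}
A convex G\^ateaux differentiable function is the supremum of its tangent affine
functions, hence lower semicontinuous. So Corollary~\ref{c:convex} and
Theorem~\ref{t:main} contain \cite[Corollary~3.9]{GT}. For lower semicontinuous loss
functions, Corollary~\ref{c:convex} also removes the closedness assumption from
\cite[Theorem~2.13]{GT} and confirms \cite[Theorem~2]{MBM} in infinite dimensions. Some
continuity has to be understood in the latter two statements: if $X=\{x\}$, the operators
$K(x,x)$ and $C_x$ are the identity of $\ell^2$, and the loss function is a discontinuous
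linear functional, then $\cI$ is not bounded from below.
\end{remark}

\subsection{The Power Loss Functions.}\label{ss:power}
Consider $V(y,z)=\|y-z\|^\theta$. For $\theta\geq1$ every minimiser is a kernel
expansion, by Proposition~\ref{p:lipschitz}. We show that this can fail for every
$0<\theta<1$. Thus the possibility raised in \cite[Remark~2.14]{GT} does occur for
continuous nonconvex loss functions. The estimate \eqref{e:interp} below is the usual
interpolation argument for H\"older source conditions in inverse problems, cf.\
\cite[Section~5.2]{FG}.

\begin{example}
Let $X=\{x\}$, $l=1$, $u=0$, $\gamma_A=1$, and $\gamma_I=0$. Let $\cW_x=\cY_x$ be the real
space $\ell^2$, let $C_x$ be the identity, and let $K(x,x)=T^2$, where
$T=\operatorname{diag}(2^{-k})_{k\geq1}$. Then $\cH_K$ is a copy of $\ell^2$ in which
$\xi$ stands for the function with value $T\xi$ at $x$, and $K_xa$ corresponds to $Ta$.

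Fix $0<\theta<1$ and put $s:=\theta/(2-\theta)\in(0,1)$, so that $\theta=2s/(1+s)$. Choose
$c>0$ such that $w:=(c\,2^{-k(1-s)})_k$ has norm $1/2$. Let $\xi:=T^sw=(c\,2^{-k})_k$ and
take the label $y:=T\xi$. For $\eta\in\ell^2$, the inequalities of Schwarz, H\"older, and
Young give
\begin{equation}\label{e:interp}
2|\langle\xi,\eta\rangle|\leq\|T^s\eta\|\leq\|T\eta\|^s\|\eta\|^{1-s}
\leq\frac{1+s}2\|T\eta\|^\theta+\frac{1-s}2\|\eta\|^2.
\end{equation}
Consequently,
\begin{equation*}
\cI(\xi+\eta)-\cI(\xi)=\|T\eta\|^\theta+2\langle\xi,\eta\rangle+\|\eta\|^2
\geq\frac{1+s}2\|\eta\|^2,
\end{equation*}
and $\xi$ is the unique minimiser. It is not a kernel expansion, because $Ta=\xi$ forces
$a=(c,c,\ldots)\notin\ell^2$.
\end{example}

\end{document}
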